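# An Entrywise de la Garza Phenomenon for Sums of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In polynomial regression with $p$ parameters, any design can be replaced by one with at most $p$ points without loss of information. The complete class theorems that extend this de la Garza phenomenon to nonlinear models match entries of the information matrix. They yield $p$ points only when there are few distinct entries, whereas a sum of exponentials generally has on the order of $p^2$.

This paper treats all models whose regression functions span the solutions of a linear differential equation with constant coefficients and real characteristic roots. The variance function may be constant or any positive mixture of exponentials. At a given parameter value, for every approximate design on an interval with more than $p$ points, we obtain a single $p$-point design with two properties.

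(i) It increases no variance and no absolute covariance within a class of parameter functions that we call alternating. The class contains all rate constants of a sum of any number of exponentials, all coefficients of a fractional polynomial with distinct powers, and all extrapolations. Hence $A$-, $E$- and $\Phi_r$-optimal designs ($r$ a positive integer) for such functions can be based on at most $p$ points.

(ii) It retains at least half of the information matrix in the Loewner ordering. Hence its relative efficiency is at least $1/2$ under every information function, in one-stage and multi-stage experiments. The factor depends neither on $p$ nor on the exponents, and it cannot be replaced by 1.

## 1 Introduction

Sums of exponentials are among the most widely used nonlinear models. They describe linear compartmental systems, radioactive and fluorescent decay, and first-order chemical kinetics. After a logarithmic change of variable they also describe fractional and incomplete polynomials. Their information matrices generally depend on unknown parameters, and all designs in this paper are compared locally, at a fixed parameter value.

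The search for a good design becomes much simpler once the number of support points is known. The most favorable case is that of saturated designs, which have as many points as there are parameters. For polynomial regression, de la Garza (1954) showed that this many points always suffice. His result concerns an arbitrary design and involves no optimality criterion, so it settles many design problems at once.

Yang and Stufken (2009) and Yang (2010) established this phenomenon for many nonlinear models. They construct a design that reproduces the entries of a given information matrix, except for a diagonal entry, which it increases. Dette and Melas (2011) formulated the method in terms of Chebyshev systems. Yang and Stufken (2012) and Dette and Schorning (2013) allowed a principal submatrix to increase, and Hu, Yang, and Stufken (2015) used the resulting complete classes to find optimal designs.

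In this approach the number of support points is about half the number of entries to be reproduced. That is the obstacle for the model
$$\eta(x,\theta)=\sum_{l=1}^L a_le^{-\beta_lx},\qquad a_l\ne0,\quad 0<\beta_1<\dots<\beta_L. \tag{1.1}$$
It has $2L$ parameters, but its information matrix generally involves $3L(L+1)/2$ linearly independent functions. Yang and Stufken (2012) obtained complete classes of $2L$-point designs for $L=2$ with $\beta_2/\beta_1<61.98$, and for $L=3$ with equally spaced rates and $\beta_2/\beta_1<23.72$.

Other results treat one criterion at a time. Dette, Melas, and Wong (2006) found saturated $D$-optimal designs for $L=2$ and for rates close to an arithmetic progression. Chebyshev approximation gives saturated $c$- and $E$-optimal designs in many cases (Studden, 1968; Heiligers, 1994; Dette, Melas, and Pepelyshev, 2004). A statement for all $L$ and all information functions, under a bound on the amplitudes, appears in the preprint of Dette, Liu, and Yue (2020, Theorem 4.1). Remark 4 below shows that it fails for $L=2$.

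Is there nevertheless a de la Garza theorem for any number of exponentials and any rates? The purpose of this paper is to prove one. For any design $\xi$ with more than $2L$ points under (1.1), we obtain a design $\xi^*$ with $2L$ points that has a smaller asymptotic variance for *every* rate constant. It also has a smaller absolute covariance for every pair of rate constants. The same design satisfies
$$I_{\xi^*}\ \ge\ \tfrac12 I_\xi$$
in the Loewner ordering, so no function of the parameters has its asymptotic variance more than doubled. The general theorem allows arbitrary real exponents, arbitrary multiplicities, and a large class of variance functions.

The construction does not attempt to reproduce the information matrix. It shows instead that, in a suitable basis, the matrix has a sign pattern that allows its off-diagonal part to be discarded.

Section 2 describes this strategy, and Section 3 contains the main results. Section 4 applies them to several families of models. A brief discussion follows in Section 5. The two lemmas on which the results rest are proved in the Appendix.

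## 2 The strategy

Let the design region be an interval with end points $-\infty\le A<B\le\infty$. An approximate design is $\xi=\{(x_j,\omega_j),\ j=1,\dots,n\}$, with distinct points $x_j$ and positive weights summing to one. Let $p\ge2$. We suppose that, possibly after a change of the design variable, the information matrix is
$$I_\xi=\sum_{j=1}^n\omega_j\,\frac{f(x_j)f(x_j)^T}{v(x_j)}. \tag{2.1}$$
The $p\times1$ vector $f$ and the variance function $v$ may depend on $\theta$. Matrix inequalities refer to the Loewner ordering unless they are called entrywise. The following is assumed throughout.

**Assumption.**

(i) For some real numbers $\lambda_1\le\dots\le\lambda_p$, the components of $f$ form a basis of
$$V=\Big\{q:\ \prod_{k=1}^p\Big(\frac{d}{dx}-\lambda_k\Big)q=0\Big\}.$$

(ii) For some nonzero positive measure $m$ on $\mathbb R$, we have $v(x)=\int e^{\nu x}\,dm(\nu)<\infty$ on the design region.

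An exponent $\lambda$ of multiplicity $r$ contributes $e^{\lambda x},\dots,x^{r-1}e^{\lambda x}$ to $V$. Condition (ii) holds for positive constants and is preserved by sums and products. If all exponents equal $\lambda$ and $v$ is proportional to $e^{2\lambda x}$, then (2.1) is the information matrix of ordinary polynomial regression. We call this the *polynomial case*.

A nonzero member of $V$ has at most $p-1$ real zeros, counted with multiplicity. So for any nodes $t_1<\dots<t_p$, the matrix $X=(f(t_1),\dots,f(t_p))$ is nonsingular. The functions
$$(\ell_1(x),\dots,\ell_p(x))^T=X^{-1}f(x)$$
form the Lagrange basis of $V$, with $\ell_i(t_j)=\delta_{ij}$.

Let $\mu$ be the measure with mass $\omega_j/v(x_j)$ at $x_j$. Then
$$I_\xi=XGX^T,\qquad G_{ij}=\int\ell_i\ell_j\,d\mu. \tag{2.2}$$
Placing mass $G_{ii}v(t_i)$ at each $t_i$ gives the same expression with $G$ replaced by its diagonal. Our strategy is to choose the nodes so that
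$$(-1)^{i+j}G_{ij}\le0\quad(i\ne j)\qquad\text{and}\qquad\sum_{i=1}^pG_{ii}v(t_i)\le1. \tag{2.3}$$
The last inequality says that the new design needs no additional observations. The other inequalities control the effect of deleting the off-diagonal entries.

There are only $p$ nodes with which to satisfy these $p(p-1)/2+1$ inequalities. We show that all of them follow from the $p$ equations
$$\int(x-t_i)\,\ell_i(x)^2\,d\mu(x)=0,\qquad i=1,\dots,p. \tag{2.4}$$
The integrands in (2.4) generally lie outside the span of the entries of $ff^T$. Yang (2010) also introduced functions from outside the information matrix, and observed that they may cost extra support points. Ours depend on the nodes being sought and cost none.

The parameter functions for which nothing is lost are the following.

**Definition 1.** A vector $c\in\mathbb R^p$ is *alternating* if
$$\det\big(c,f(z_1),\dots,f(z_{p-1})\big)\ne0\qquad\text{whenever } A<z_1<\dots<z_{p-1}<B.$$
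A function of $\theta$ is alternating if its gradient is.

Conditions of this type go back to the work of Kiefer and Wolfowitz (1965) and Studden (1968) on estimating a single linear function.

## 3 The approach

### 3.1 Algebra results

For nodes $t_1<\dots<t_p$ and a differentiable function $g$, define
$$\mathcal Hg(x)=\sum_{i=1}^p\ell_i(x)^2\Big\{g(t_i)+(x-t_i)\big[g'(t_i)-2\ell_i'(t_i)g(t_i)\big]\Big\}. \tag{3.1}$$
If the nodes satisfy (2.4), then
$$\int\mathcal Hg\,d\mu=\sum_{i=1}^pG_{ii}\,g(t_i). \tag{3.2}$$

When all exponents are zero, (3.1) is the Hermite interpolation formula used by Fejér (1932), and it reproduces constants and the products $\ell_i\ell_j$. For other exponents it generally reproduces neither. The next lemma shows that the errors have fixed signs on the whole real line.

**Lemma 1.** *For any real exponents, any nodes $t_1<\dots<t_p$ and any real $x$, the following hold.*

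*(a) $(-1)^{i+j}\big\{\mathcal H(\ell_i\ell_j)(x)-\ell_i(x)\ell_j(x)\big\}\ge0$ for $i\ne j$.*

*(b) For every real $\nu$, the function $g(x)=e^{\nu x}$ satisfies $\mathcal Hg(x)\le g(x)$. The inequality is strict unless $x$ is a node or $\lambda_1=\dots=\lambda_p=\nu/2$.*

**Lemma 2.** *Let $\mu$ be a finite positive measure whose support is compact and has more than $p$ points. Then (2.4) has a solution $t_1<\dots<t_p$ lying strictly between the smallest and largest points of the support.*

Together the two lemmas give a substitute for Gaussian quadrature.

**Theorem 1.** *Let $\mu$ and $t_1,\dots,t_p$ be as in Lemma 2, and let $G_{ij}=\int\ell_i\ell_j\,d\mu$. Put $W=\operatorname{diag}(G_{11},\dots,G_{pp})$ and $J=\operatorname{diag}(1,-1,1,\dots)$. Then*

*(a) $\sum_iG_{ii}e^{\nu t_i}\le\int e^{\nu x}d\mu(x)$ for every real $\nu$, with strict inequality unless $\lambda_1=\dots=\lambda_p=\nu/2$;*

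*(b) $(-1)^{i+j}G_{ij}\le0$ for $i\ne j$;*

*(c) $G\le2W$;*

*(d) all entries of $JG^{-1}J-W^{-1}$ are nonnegative.*

*Proof.* Integrate Lemma 1(b) and use (3.2). Since $\mu$ is not concentrated on the nodes, this gives (a). For $i\ne j$ the product $\ell_i\ell_j$ vanishes at every node, so $\int\mathcal H(\ell_i\ell_j)\,d\mu=0$. Integrating Lemma 1(a) now gives (b).

By (b),
$$JGJ=W^{1/2}(I_p-Q)W^{1/2},$$
where $I_p$ is the identity matrix and $Q$ is symmetric with nonnegative entries. The matrix $G$ is positive definite, because no nonzero member of $V$ vanishes on the support of $\mu$. Hence $I_p-Q$ is positive definite. For a vector $y\ne0$, let $|y|$ be the vector of its absolute values. Then
$$|y^TQy|\le|y|^TQ\,|y|<y^Ty.$$
Thus all eigenvalues of $Q$ lie in $(-1,1)$. It follows that $I_p-Q\le2I_p$, which is (c). It also follows that $(I_p-Q)^{-1}-I_p=\sum_{k\ge1}Q^k$ has nonnegative entries, which is (d). $\square$

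### 3.2 The main tools

We now state the main result.

**Theorem 2.** *Suppose that the information matrix has the form (2.1) and that the Assumption holds. Let $\xi$ be any design with more than $p$ support points. Then there are a design $\xi^*$ with exactly $p$ support points, lying between the extreme points of $\xi$, and a number $0<\kappa\le1$, such that*

*(a) $\big|c^TI_{\xi^*}^{-1}d\big|\le\kappa\,\big|c^TI_\xi^{-1}d\big|$ for all alternating vectors $c$ and $d$;*

*(b) $I_\xi\le2\kappa\,I_{\xi^*}$;*

*(c) $\operatorname{tr}(I_{\xi^*}^{-1}I_\xi)=\kappa p$, and consequently $\det I_\xi\le\kappa^p\det I_{\xi^*}$.*

*Outside the polynomial case, $\kappa<1$.*

*Proof.* Apply Theorem 1 to the measure $\mu$ in (2.2), and put
$$\kappa=\sum_iG_{ii}v(t_i),\qquad \xi^*=\big\{\big(t_i,\ G_{ii}v(t_i)/\kappa\big),\ i=1,\dots,p\big\}.$$
Integrating Theorem 1(a) with respect to $m$ gives $\kappa\le\int v\,d\mu=1$. Equality requires all exponents to be equal and $m$ to be concentrated at $2\lambda_1$, which is the polynomial case.

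We have $I_\xi=XGX^T$ and $\kappa I_{\xi^*}=XWX^T$. So (b) follows from Theorem 1(c). Part (c) follows from $\operatorname{tr}(W^{-1}G)=p$ and the inequality between arithmetic and geometric means.

For (a), put $\gamma=JX^{-1}c$ and $\delta=JX^{-1}d$. By Cramer's rule,
$$\gamma_i=\frac{\det\big(c,f(t_1),\dots,f(t_{i-1}),f(t_{i+1}),\dots,f(t_p)\big)}{\det X}.$$
The determinant in Definition 1 does not vanish on a connected set, so it has constant sign there. Hence all $\gamma_i$ have the same sign, and likewise all $\delta_i$. After changing the sign of $c$ or $d$ if necessary, both vectors are positive. Theorem 1(d) then yields
$$c^TI_\xi^{-1}d=\gamma^TJG^{-1}J\delta\ \ge\ \gamma^TW^{-1}\delta=\kappa^{-1}c^TI_{\xi^*}^{-1}d>0. \tag{3.3}$$
This proves (a). $\square$

Let the columns of $K$ be the gradients of the parameter functions of interest. Their asymptotic covariance matrix is proportional to $\Sigma_\xi=K^TI_\xi^-K$. We consider the criteria
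$$\operatorname{tr}(\Sigma_\xi^{\,r})\quad(r=1,2,\dots),\qquad\lambda_{\max}(\Sigma_\xi),\qquad\max_k(\Sigma_\xi)_{kk}, \tag{3.4}$$
which are set to $\infty$ if the functions are not estimable. These are the $\Phi_r$-, $E$- and maximum variance criteria. The case $r=1$ is $A$-optimality.

**Theorem 3.** *In the setting of Theorem 2, suppose that every column of $K$ is alternating.*

*(a) The design $\xi^*$, which does not depend on $K$, is at least as good as $\xi$ under all the criteria (3.4).*

*(b) Outside the polynomial case it is strictly better. Hence every design that is optimal for one of these criteria has at most $p$ support points.*

*(c) Outside the polynomial case, if the design interval is compact and $K$ is square and nonsingular, then the $\Phi_r$-optimal design is unique and has exactly $p$ support points.*

*Proof.* Changing the sign of a column of $K$ does not affect (3.4). By (3.3), we may therefore assume that $0<\Sigma_{\xi^*}\le\kappa\Sigma_\xi$ entrywise. Each criterion is homogeneous of positive degree and is nondecreasing in the entries of a nonnegative symmetric matrix. This proves (a) and (b).

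In (c), the set of information matrices is compact, so an optimal design exists. Every optimal design is nonsingular and, by (b), has exactly $p$ points. The criterion is strictly convex on positive definite information matrices. Two optimal designs therefore have the same information matrix, and their average is optimal. By (b) they have the same support. Since $X$ is nonsingular, they also have the same weights. $\square$

**Remark 1.** Nonzero multiples of alternating vectors are alternating, so Theorem 3 includes the standardized versions of (3.4) in the sense of Dette (1997). Because one design improves all these criteria at once, part (a) also applies to compound, minimax and constrained problems built from them at the same $\theta$.

**Remark 2.** Theorem 2(b) places no restriction on the parameter functions. For any nonnegative definite matrix $I_0$, such as the information from earlier stages, it gives
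$$I_0+I_{\xi^*}\ge\tfrac12(I_0+I_\xi).$$
Thus $\xi^*$ has efficiency at least $1/2$ relative to $\xi$ under every criterion that is increasing in the Loewner ordering and homogeneous of degree one.

No constant has this property for general models. Suppose that the available regression vectors are the $p$ unit vectors and their sum, and let $\xi$ be uniform on them. A $p$-point design $\xi^*$ omits one vector $g$, and $g^TI_{\xi^*}^{-1}g=\sum_i1/\omega_i^*\ge p^2$. So $I_\xi\le CI_{\xi^*}$ forces $C\ge p^2/(p+1)$.

**Remark 3.** Theorem 1 also bounds the bias of a saturated design when the model is wrong. Let $\mu$ be a probability measure, and let $q\in V$ interpolate a bounded function $\eta$ at the nodes. Part (c), and part (a) with $\nu=0$, give $\int q^2d\mu\le2\max_i\eta(t_i)^2$. Applying this to $\eta-\tilde q$ with $\tilde q\in V$, we get
$$\|\eta-q\|_{L^2(\mu)}\le(1+\sqrt2)\inf_{\tilde q\in V}\|\eta-\tilde q\|_\infty,$$
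where the uniform norm is taken over the convex hull of the support. This is an analogue, for arbitrary real exponents, of the theorem of Erdős and Turán (1937) on polynomial interpolation.

## 4 Applications

To use Theorems 2(a) and 3, we need to recognize alternating vectors. Identify $c$ with the linear functional on $V$ that maps $q=\vartheta^Tf$ to $\vartheta^Tc$. Then $c$ is alternating exactly when this functional is nonzero at every nonzero $q$ with $p-1$ distinct zeros in $(A,B)$.

**Proposition 1.** *The following functionals of $q\in V$ are alternating:*

*(i) the coefficient of $x^{r-1}e^{\lambda x}$, where $\lambda$ is an exponent of multiplicity $r$;*

*(ii) the value $q(x_0)$, where $x_0\notin(A,B)$;*

*(iii) any derivative $q^{(j)}(x_0)$ with $x_0\le A$, provided that all exponents are negative;*

*(iv) the coefficient of $e^{\lambda x}$, where $\lambda$ has multiplicity two, provided that $\tau=\sum_{k:\lambda_k\ne\lambda}(\lambda_k-\lambda)^{-1}$ is not in $(A,B)$.*

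*Proof.* Let $q\ne0$ have $p-1$ distinct zeros in $(A,B)$. If the coefficient in (i) were zero, $q$ would belong to a space with $p-1$ exponents and would have at most $p-2$ zeros. Part (ii) holds because $q$ has no further zeros.

In (iii), $q$ and its derivatives tend to zero at $\infty$. By Rolle's theorem, each derivative is a nonzero member of $V$ with $p-1$ distinct zeros in $(A,\infty)$. It therefore cannot vanish at $x_0$.

Finally, suppose that the coefficient in (iv) is zero. Apply to $q$ the $p-2$ operators $d/dx-\lambda_k$ with $\lambda_k\ne\lambda$. By (i), the result is a nonzero multiple of $(x-\tau)e^{\lambda x}$. By Rolle's theorem it has a zero in $(A,B)$, a contradiction. $\square$

### 4.1 Sums of exponentials with $2L$ parameters

Consider model (1.1) on an interval contained in $[0,\infty)$, with $f=\partial\eta/\partial\theta$. We allow three kinds of response:

- normal errors with constant variance, for which $v$ is constant;
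- Poisson counts with mean $\eta$, for which $v=\eta$;
- normal errors with constant variance added to $\log\eta$, for which $v$ is proportional to $\eta^2$.

In the last two cases we require all $a_l>0$, so that Assumption (ii) holds.

**Theorem 4.** *Under model (1.1) with any of these responses, let $\xi$ have more than $2L$ support points. Then there is a design $\xi^*$ with $2L$ support points and $I_{\xi^*}\ge\frac12I_\xi$ that strictly reduces all asymptotic variances, and the absolute values of all asymptotic covariances, of the estimators of*
$$\beta_1,\dots,\beta_L,\qquad a_1,\qquad\eta(0),\eta'(0),\eta''(0),\dots,\qquad\eta(x_0)\ \text{ for } x_0\notin(A,B).$$
*For any finite selection of these quantities, every design that is optimal under one of the criteria (3.4) has at most $2L$ support points.*

*Proof.* The exponents are the numbers $-\beta_l$, each with multiplicity two. The gradient of $\beta_l$ corresponds to $-1/a_l$ times the coefficient of $xe^{-\beta_lx}$, so Proposition 1(i) applies. The gradient of $a_l$ corresponds to the coefficient of $e^{-\beta_lx}$. The number $\tau$ in Proposition 1(iv) is
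$$\tau_l=\sum_{k\ne l}\frac{2}{\beta_l-\beta_k},$$
and $\tau_1\le0$. The gradients of $\eta(x_0)$ and $\eta^{(j)}(0)$ are covered by Proposition 1(ii) and (iii). The conclusions now follow from Theorems 2 and 3.

These theorems give strict inequalities outside the polynomial case. That case occurs here only for $L=1$ with errors on the logarithmic scale, where the model is a straight line. There, replace $\xi$ by the design on its two extreme points that has the same mean. This keeps the mean and strictly increases the variance of the design variable, so $I_{\xi^*}\ge I_\xi$.

To obtain strict reductions in this case, write the information matrix in the basis $(1,x)$. Up to a nonzero factor, an alternating vector is $(0,1)^T$ or $(1,z)^T$ with $z\notin(A,B)$. If a design has mean $\bar x$ and variance $s^2$, the covariances for pairs of such vectors are
$$\frac1{s^2},\qquad\frac{z-\bar x}{s^2},\qquad1+\frac{(z-\bar x)(z'-\bar x)}{s^2}.$$
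When $z$ and $z'$ lie on opposite sides of the interval, $s^2\le|z-\bar x|\,|z'-\bar x|$, so the last expression is nonpositive. In every case the absolute value strictly decreases as $s^2$ increases. Changing signs as in the proof of Theorem 3 completes the argument. $\square$

The rates and the initial values $\eta(0),\dots,\eta^{(L-1)}(0)$ form a complete parametrization of (1.1). In this parametrization, Theorem 4 reduces every entry of the full $2L\times2L$ covariance matrix in absolute value. Any amplitude $a_l$ with $\tau_l\notin(A,B)$ may be added to the list.

**Remark 4.** The factor $1/2$ cannot be replaced by 1, even for $L=2$ and $v=1$ on $[0,\infty)$.

Take $\beta_1=\epsilon$ and $\beta_2=1$. The entries of $ff^T$ span the nine-dimensional space of functions $g=\sum_sP_s(x)e^{-sx}$, where $s\in\{2\epsilon,1+\epsilon,2\}$ and $\deg P_s\le2$. Given nine real points, counted with multiplicity, there is a unique such $g$ for which $1-g$ vanishes at them. It depends continuously on the points, and $1-g$ has no additional zeros.

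When all nine points are 0, the function $1-g(x)$ is the sum of the residues in $z$ of
$$\frac{e^{-zx}}{z\prod_s(1-z/s)^3}.$$
Computing the residues as $\epsilon\to0$ gives, coefficientwise,
$$P_{2\epsilon}(y/\epsilon)\to1+2y+2y^2,\qquad P_{1+\epsilon}=O(\epsilon^3),\qquad\epsilon^{-3}P_2(x)\to2\{(x+5)^2+4\}.$$
Take the basis $f=(e^{-\epsilon x},\ \epsilon xe^{-\epsilon x},\ \epsilon^{3/2}e^{-x},\ \epsilon^{3/2}xe^{-x})^T$. Then $g=f^TNf$ for a symmetric matrix $N$ whose diagonal $2\times2$ blocks have positive definite limits and whose other entries are $O(\epsilon^{1/2})$. Fix $\epsilon$ so small that $N$ is positive definite.

Now keep a simple zero at 0 and place double zeros at $h,2h,3h,4h$. For small $h>0$, the matrix $N$ can still be taken positive definite. Since $g\to0$ at infinity, we have $g\le1$ on $[0,\infty)$, with equality only at these five points.

Let $\xi$ have these five support points, and suppose that $I_{\xi'}\ge I_\xi$. Then
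$$1\ge\operatorname{tr}(NI_{\xi'})\ge\operatorname{tr}(NI_\xi)=1.$$
So $I_{\xi'}=I_\xi$, and $\xi'$ is concentrated on the same points. The nine-dimensional space interpolates arbitrary values at five points, so $\xi'=\xi$. In particular, whatever the amplitudes, this five-point design is the only optimal design for the information function $M\mapsto\lambda_{\min}(I_\xi^{-1}M)$.

### 4.2 Fractional and incomplete polynomials

Let
$$\eta(z,\theta)=\sum_{k=1}^p\theta_kz^{\lambda_k},\qquad z\in[z_-,z_+]\subset(0,\infty), \tag{4.1}$$
where $\lambda_1<\dots<\lambda_p$ are known real powers. The errors are independent, and their variance is a known positive mixture of powers of $z$. Examples are a constant, $z^a$ with $a$ real, $e^{az}$ with $a>0$, and $(1+z)^n$ with $n$ a positive integer.

**Theorem 5.** *Under model (4.1), for every design $\xi$ with more than $p$ support points there is a $p$-point design $\xi^*$ such that $I_{\xi^*}\ge\frac12I_\xi$ and*
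$$\big|(I_{\xi^*}^{-1})_{kl}\big|<\big|(I_\xi^{-1})_{kl}\big|\qquad\text{for all }k,l.$$
*The $A$-optimal design for $\theta$ is unique and has exactly $p$ support points. The same holds for the $\Phi_r$-optimal design for every positive integer $r$.*

*Proof.* With $x=\log z$, the Assumption holds and all exponents are simple. By Proposition 1(i), every $\theta_k$ is alternating. Apply Theorem 2, inequality (3.3) and Theorem 3(c). $\square$

The same statement applies to the amplitudes in a sum of two or more exponentials with known, distinct rates.

### 4.3 Sums of Gaussian peaks

Consider the model
$$\eta(x,\theta)=\sum_{l=1}^La_l\exp\{-(x-m_l)^2/2\}, \tag{4.2}$$
with unknown nonzero heights $a_l$, unknown distinct locations $m_l$, and normal errors with constant variance. The peaks have a known common width, which we have scaled to one.

**Theorem 6.** *Under model (4.2) on any interval, for every design $\xi$ with more than $2L$ support points there is a $2L$-point design $\xi^*$ with $I_{\xi^*}\ge\frac12I_\xi$ that strictly reduces all asymptotic variances and absolute covariances of the estimated locations. Every design that is optimal for the locations under one of the criteria (3.4) has at most $2L$ support points.*

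*Proof.* Take $f=e^{x^2/2}\,\partial\eta/\partial\theta$ and $v(x)=e^{x^2}$. The exponents are $m_1,\dots,m_L$, each with multiplicity two, and $v$ is the moment generating function of a normal distribution. The gradient of $m_l$ corresponds to a nonzero multiple of the coefficient of $xe^{m_lx}$. The result follows from Proposition 1(i) and Theorems 2 and 3. $\square$

## 5 Discussion

For sums of exponentials, the de la Garza phenomenon can fail in the Loewner ordering. Much of its statistical content nevertheless holds for any number of terms and any real rates. Every design with more than $p$ points has a saturated replacement that is at least as precise for all alternating parameter functions at once, and at least half as precise for every other function. The replacement is obtained from the $p$ equations (2.4), however many distinct entries the information matrix has.

Several questions remain. We do not know the best constant in Theorem 2(b); Remark 4 shows only that it exceeds 1. The comparison without loss does not in general cover all amplitudes in (1.1), $D_s$-criteria, noninteger $r$, or multi-stage designs. For these we have proved only the efficiency bound $1/2$. Complex exponents are not treated. Finally, the passage from (2.4) to Theorem 2 uses the exponential structure only through the bound on the number of zeros and Lemma 1. It would be useful to know which other Chebyshev systems satisfy inequalities of that kind.

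## 6 Appendix

Section 6.1 determines the signs of partial sums of an exponential sum that has the largest possible number of zeros. Section 6.2 applies this result in the design variable and then in the exponent variable to prove Lemma 1. Section 6.3 proves Lemma 2.

### 6.1 A useful proposition

We use the classical rule of signs of Descartes and Laguerre (Pólya and Szegő, 1976, Part V) in two forms. A nonzero sum $\sum_kq_ke^{\alpha_kx}$ with increasing $\alpha_k$ has no more real zeros than its coefficients have sign changes. Likewise, if $w$ is a nonzero step function with bounded support, then $\int e^{xy}w(y)\,dy$ has no more real zeros than $w$ has sign changes.

For $q(x)=\sum_{k=1}^nq_ke^{\alpha_kx}$ with $\alpha_1<\dots<\alpha_n$, write
$$q^{\ge k}(x)=\sum_{l\ge k}q_le^{\alpha_lx},\qquad q^{\le k}(x)=\sum_{l\le k}q_le^{\alpha_lx}.$$
If $q(z)=0$, summation by parts gives
$$\frac{q(x)}{x-z}=\sum_{k=2}^nq^{\ge k}(z)\int_{\alpha_{k-1}}^{\alpha_k}e^{y(x-z)}\,dy. \tag{6.1}$$
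Here and below, such quotients are extended by continuity.

**Proposition 2.** *Let $n\ge2$, and suppose that $q\ne0$ has $n-1$ real zeros $z_1<\dots<z_{n-1}$. Put $z_0=-\infty$ and $z_n=\infty$.*

*(a) The $q_k$ are nonzero and alternate in sign, and $q$ has the sign of $q_k$ on $(z_{k-1},z_k)$.*

*(b) $q_k\,q^{\ge k}(z_j)>0$ for $2\le k\le n$ and $1\le j\le n-1$.*

*(c) For $1\le k\le n$, we have $q_k\,q^{\ge k}(x)>0$ if $x<z_k$, and $q_k\,q^{\le k}(x)>0$ if $x>z_{k-1}$.*

These are inequalities of Gantmacher–Krein type. Fallat and Vishwakarma (2023, Theorem A) prove corresponding inequalities for partial Laplace expansions of any totally nonnegative matrix. We give a direct proof of the form needed here.

*Proof.* The rule of signs shows that the coefficients alternate strictly. The zeros are simple, and $q$ has the sign of $q_1$ near $-\infty$. This proves (a).

Take $z=z_j$ in (6.1). The left side has $n-2$ real zeros. Hence the $n-1$ numbers $q^{\ge k}(z_j)$, $2\le k\le n$, alternate strictly in sign. The last of them has the sign of $q_n$, which proves (b).

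For (c), we first show by induction on $n$ that
$$q_k\,q^{\ge k}(x)>0\qquad\text{for } x\le z_{k-1},\quad 2\le k\le n. \tag{6.2}$$
This is clear for $k=n$, which covers $n=2$. For $k<n$, consider
$$\tilde q=\alpha_nq-q'=\sum_{l<n}(\alpha_n-\alpha_l)q_le^{\alpha_lx}.$$
By Rolle's theorem it has zeros $\tilde z_j\in(z_j,z_{j+1})$, $j=1,\dots,n-2$. The induction hypothesis gives $q_k\tilde q^{\ge k}(x)>0$ for $x\le\tilde z_{k-1}$. Moreover,
$$\big(e^{-\alpha_nx}q^{\ge k}(x)\big)'=-e^{-\alpha_nx}\,\tilde q^{\ge k}(x).$$
So $q_ke^{-\alpha_nx}q^{\ge k}(x)$ decreases on $(-\infty,z_{k-1}]$. It is positive at $z_{k-1}$ by (b), and (6.2) follows.

Applying (6.2) to $q(-x)$ gives $q_kq^{\le k}(x)>0$ for $x\ge z_k$ and $k<n$. Now let $z_{k-1}<x<z_k$, and write $q^{\ge k}=q-q^{\le k-1}$. The value $q(x)$ has the sign of $q_k$. The value $q^{\le k-1}(x)$ has the opposite sign, or is zero if $k=1$. With (6.2), this proves the first assertion of (c). The second follows by applying the first to $q(-x)$. $\square$

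### 6.2 Proof of Lemma 1

At a node, both inequalities are equalities. So fix a point that is not a node. Since $V$ is translation invariant, we may take this point to be 0. Put
$$u_i=\ell_i(0),\qquad b_i=u_it_i,\qquad\mathcal L[g]=g(0)-\sum_{i=1}^pu_ig(t_i).$$
Every $b_i$ is nonzero, because all zeros of $\ell_i$ are nodes. Define
$$R(y)=\mathcal L[e^{yx}]=1-\sum_iu_ie^{t_iy},\qquad S(y)=-R'(y)=\sum_ib_ie^{t_iy}.$$
In Steps 1–3 we assume that the exponents are distinct, and we set $\lambda_0=-\infty$ and $\lambda_{p+1}=\infty$.

**Step 1: a sign rule for $\mathcal L$.** The functional $\mathcal L$ vanishes on $V$, so $R(\lambda_k)=0$ for $k=1,\dots,p$. Since $R$ has $p+1$ terms, these are its only real zeros, and they are simple. By Rolle's theorem, $S$ has zeros $\zeta_k\in(\lambda_k,\lambda_{k+1})$, $k=1,\dots,p-1$. Set $\zeta_0=-\infty$ and $\zeta_p=\infty$.

Proposition 2(a), applied to $S$, shows that the $b_k$ alternate in sign and that $S(\lambda_k)$ has the sign of $b_k$. Therefore
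$$b_kR(y)>0\ \text{ on }(\lambda_{k-1},\lambda_k),\qquad b_kR(y)<0\ \text{ on }(\lambda_k,\lambda_{k+1}). \tag{6.3}$$

If $q\in V$ and $q(t_i)=0$, then (6.1) gives
$$\mathcal L\Big[\frac{q(x)}{x-t_i}\Big]=\sum_{k=2}^pq^{\ge k}(t_i)\int_{\lambda_{k-1}}^{\lambda_k}R(y)e^{-t_iy}\,dy.$$
By (6.3), the $k$th integral has the sign of $b_k$. So for such $q$ and any index $j$,
$$(-1)^{j+k}q^{\ge k}(t_i)>0\ \text{ for } k=2,\dots,p\quad\Longrightarrow\quad b_j\,\mathcal L\Big[\frac{q(x)}{x-t_i}\Big]>0. \tag{6.4}$$

We also need the signs of the coefficients of $\ell_j$. Exactly $j-1$ of its zeros lie to the left of $t_j$, and $\ell_j(t_j)=1$. By Proposition 2(a), its $k$th coefficient has sign $(-1)^{j+k}$.

**Step 2: part (a).** Let $i\ne j$. By Proposition 2(b), rule (6.4) applies to $q=\ell_j$. Hence
$$b_i\,\mathcal L\Big[\frac{\ell_j(x)}{x-t_i}\Big]=-u_i^2t_i\,\ell_j'(t_i)-u_iu_j\frac{t_j}{t_j-t_i}$$
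has sign $(-1)^{i+j}$. The same is true with $i$ and $j$ interchanged. The sum of the two expressions is
$$-u_i^2t_i\,\ell_j'(t_i)-u_j^2t_j\,\ell_i'(t_j)-u_iu_j=\mathcal H(\ell_i\ell_j)(0)-\ell_i(0)\ell_j(0).$$
This proves (a).

**Step 3: part (b).** Subtracting $\nu/2$ from all exponents changes $\ell_i(x)$ into $\ell_i(x)e^{-\nu(x-t_i)/2}$. By (3.1), the resulting operator $\widetilde{\mathcal H}$ satisfies $\widetilde{\mathcal H}1(x)=e^{-\nu x}\mathcal Hg(x)$. It therefore suffices to treat $\nu=0$.

Let $q(x)=\ell_i(x)-e^{\lambda_i(x-t_i)}$, so that the $i$th node is paired with the $i$th exponent. Then $q(t_i)=0$ and
$$q^{\ge k}(t_i)=\begin{cases}\ell_i^{\ge k}(t_i),&k>i,\\[2pt]-\ell_i^{\le k-1}(t_i),&2\le k\le i.\end{cases}$$
In both cases Proposition 2(c) shows that the sign is $(-1)^{i+k}$. Thus (6.4) applies with $j=i$. Since
$$\frac{\ell_i(x)-1}{x-t_i}=\frac{q(x)}{x-t_i}+\int_0^{\lambda_i}e^{y(x-t_i)}\,dy,$$
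we obtain
$$b_i\,\mathcal L\Big[\frac{\ell_i(x)-1}{x-t_i}\Big]\ \ge\ b_i\int_0^{\lambda_i}R(y)e^{-t_iy}\,dy. \tag{6.5}$$

By the definition of $\mathcal L$, the left side of (6.5) equals
$$u_i-u_i^2-u_i^2t_i\,\ell_i'(t_i)+\sum_{j\ne i}u_iu_j\frac{t_i}{t_j-t_i}.$$
When we sum over $i$, the last terms add up to $-\sum_{i<j}u_iu_j$. With $U=\sum_iu_i=1-R(0)$, twice the total is
$$2U-U^2-\sum_iu_i^2\{1+2t_i\ell_i'(t_i)\}=1-R(0)^2-\mathcal H1(0).$$
Consequently,
$$1-\mathcal H1(0)\ \ge\ R(0)^2+2\sum_ib_i\int_0^{\lambda_i}R(y)e^{-t_iy}\,dy=R(0)^2+2\int_{-\infty}^{\infty}F(y)\,dy, \tag{6.6}$$
where
$$F(y)=\begin{cases}\ \ \,R(y)\displaystyle\sum_{i:\lambda_i>y}b_ie^{-t_iy},&y>0,\\[12pt]-R(y)\displaystyle\sum_{i:\lambda_i<y}b_ie^{-t_iy},&y<0.\end{cases}$$

We claim that $F(y)\ge0$ for $y\notin\{0,\lambda_1,\dots,\lambda_p\}$. This is clear when the sum is empty. Otherwise there are two cases.

- If $y>0$, then $\lambda_{k-1}<y<\lambda_k$ for some $k\in\{1,\dots,p\}$, and $F(y)=R(y)\,S^{\ge k}(-y)$. Here $-y<\lambda_k<\zeta_k$. By (6.3) and Proposition 2(c), both factors have the sign of $b_k$.
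- If $y<0$, then $\lambda_k<y<\lambda_{k+1}$ for some $k\in\{1,\dots,p\}$, and $F(y)=\{-R(y)\}\,S^{\le k}(-y)$. Here $-y>\lambda_k>\zeta_{k-1}$. Again both factors have the sign of $b_k$.

Hence $\mathcal H1(0)\le1$.

**Step 4: repeated exponents and strictness.** Use the basis of $V$ whose initial values at 0, up to derivative order $p-1$, form the identity matrix. This basis and its derivatives depend continuously on the exponents. For fixed nodes, so do $\ell_i$ and $\ell_i'$. Approximating by distinct exponents, we see that part (a) and inequality (6.6) hold for all real exponents. So does the inequality $F(y)\ge0$ for $y\notin\{0,\lambda_1,\dots,\lambda_p\}$.

Suppose that $\lambda_p>0$. On a short interval to the left of $\lambda_p$, the function $F$ is a product of two exponential sums, neither of which is identically zero. So $\int F>0$. If $\lambda_1<0$, the same argument applies to the right of $\lambda_1$. Thus $\mathcal H1(0)<1$ unless all exponents are zero. Undoing the shift by $\nu/2$ gives the strictness statement in (b). $\square$

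### 6.3 Proof of Lemma 2

We deform the exponents to zero and use the Brouwer degree. Let $[x_-,x_+]$ be the convex hull of the support of $\mu$.

For $0\le s\le1$, consider the exponents $s\lambda_1,\dots,s\lambda_p$, and let $f_s$ be the basis described in Step 4. It is jointly continuous in $s$ and $x$. For $t=(t_1,\dots,t_p)$ with $t_1<\dots<t_p$, form the corresponding $X(s,t)$, $\ell_i$ and $G$, and define
$$\Gamma_i(s,t)=\int(x-t_i)\,\ell_i(x)^2\,d\mu(x),\qquad i=1,\dots,p.$$
The map $\Gamma=(\Gamma_1,\dots,\Gamma_p)^T$ is continuous. We must show that $\Gamma(1,\cdot)$ has a zero.

**Location of the zeros.** Suppose that $\Gamma(s,t)=0$. Then $t_i$ is the mean of the normalized measure $\ell_i^2\,d\mu$. This measure has at least two support points, because $\ell_i$ has only $p-1$ zeros. Hence $x_-<t_i<x_+$.

Lemma 1(b) with $\nu=0$ and (3.2) give $\sum_iG_{ii}\le\mu(\mathbb R)$. By Hadamard's inequality,
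$$\det\int f_sf_s^T\,d\mu=\{\det X(s,t)\}^2\det G\le\{\det X(s,t)\}^2\,\mu(\mathbb R)^p.$$
The left side is positive and continuous on $[0,1]$. So $|\det X(s,t)|$ is bounded away from zero over all zeros of $\Gamma$.

The function $\det X(s,t)$ is uniformly continuous on $[0,1]\times[x_-,x_+]^p$ and vanishes when two nodes coincide. Hence there is an $h>0$ such that $t_{i+1}-t_i\ge2h$ at every zero of $\Gamma$. For every $s$, all zeros of $\Gamma(s,\cdot)$ therefore lie in the bounded open set
$$O=\{t:\ t_1>x_--1,\quad t_p<x_++1,\quad t_{i+1}-t_i>h\ \text{ for } i=1,\dots,p-1\}.$$
The map $\Gamma$ is continuous on $[0,1]\times\overline O$ and has no zero on $[0,1]\times\partial O$. So the degree of $\Gamma(s,\cdot)$ on $O$ at 0 does not depend on $s$.

**The degree at $s=0$.** Here the space consists of the polynomials of degree less than $p$. Put $\pi_t(x)=\prod_j(x-t_j)$. Then $(x-t_i)\ell_i(x)=\pi_t(x)/\pi_t'(t_i)$, and so
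$$\Gamma(0,t)=Y(t)\int\pi_tf_0\,d\mu,\qquad Y(t)=\operatorname{diag}\{1/\pi_t'(t_i)\}\,X(0,t)^{-1}.$$
The matrix $Y(t)$ is smooth and nonsingular. Thus $\Gamma(0,t)=0$ exactly when $\pi_t$ is the monic orthogonal polynomial of degree $p$ for $\mu$. That polynomial has $p$ simple real zeros, so there is exactly one solution.

The map from $t$ to the $p$ lower coefficients of $\pi_t$ has a nonsingular Jacobian when the $t_i$ are distinct. The vector $\int\pi_tf_0\,d\mu$ is an invertible affine function of these coefficients, because the moment matrix of $\mu$ is positive definite. So $\Gamma(0,\cdot)$ has a nonsingular Jacobian at its unique zero, and its degree is $\pm1$.

It follows that $\Gamma(1,\cdot)$ has a zero, and we have seen that its coordinates lie in $(x_-,x_+)$. $\square$
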